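\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title[Mixtures inside iterated products]{Mixtures of classical and free independence inside iterated products of amenable algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
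We ask which mixtures of classical and free independence occur inside a tracial von Neumann algebra built from amenable algebras by finitely many tensor and free products. For finitely many bounded variables whose distributions are not purely atomic, we show that these are exactly the mixtures whose graph has no induced path on four vertices. This excludes the pentagon of Speicher and Wysocza\'nski for such variables, although their moment-cumulant formula can be satisfied up to any given finite order in an amenable algebra.
\end{abstract}

\maketitle

\section{Introduction}
The tensor product and the free product are the two universal ways of making unital algebras independent \cite{Sp}. M\l otkowski \cite{Mlo} showed that one may also choose between classical and free independence separately for each pair of algebras. Speicher and Wysocza\'nski \cite{SW} call the resulting notion $\ee$-independence, and they express its mixed moments by ordinary free cumulants.

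Since no new cumulants are needed, one may wonder whether a new product is needed. The motivating example of \cite{SW} is the \emph{pentagon}: five variables $x_i$, indexed modulo $5$, such that
\begin{itemize}
\item
$x_i$ and $x_{i+1}$ are free,
\item
$x_i$ and $x_{i+2}$ are classically independent.
\end{itemize}
It is observed there that this pattern does not arise by repeatedly splitting the five variables into two free or two independent groups. This is a statement about the graph. It leaves open that the variables can be found somewhere inside a larger algebra made from tensor and free products, with each variable spread over many of the constituents.

We determine here how far such a reduction to the two basic products can go. We work with traces and with finitely many bounded variables. We allow any finite number of tensor and free products, starting from arbitrary amenable von Neumann algebras; group von Neumann algebras of hyperbolic groups may be used as well. The results are as follows.
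\begin{itemize}
\item
If none of the distributions is purely atomic, then a mixture can be realized in such an algebra if and only if it arises by splitting into groups. In particular, the pentagon cannot be realized with such distributions.
\item
The smallest pattern which does not arise by splitting is the path on four vertices. For non-constant variables, it can be realized if and only if one of its two middle variables has a purely atomic distribution.
\item
There is a mixture of six variables which cannot be realized with any non-constant variables.
\item
For every mixture and every $n$, the formula of \cite{SW} can be satisfied for all mixed moments of length at most $n$ inside an amenable algebra.
\end{itemize}
The second item shows that the graph alone does not decide the question. The last one, which is elementary, shows that the obstruction is invisible in moments of bounded length. Approximate realizations by matrices were given by Charlesworth and Collins \cite{CC}.

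The closest earlier result concerns groups. Kim and Koberda \cite{KK} proved that the right angled Artin group of the path on four vertices embeds into another right angled Artin group only if the graph of the latter has this path as an induced subgraph. We obtain the same conclusion from an embedding of the group von Neumann algebras. Such embeddings are much more plentiful; for example, $L(\ZZ^2*\ZZ)$ is a free group factor.

On the level of operator algebras, $\ee$-independence corresponds to the graph products of Caspers and Fima \cite{CF}. The path also serves as a test case in the work of Charlesworth and Jekel \cite{CJ} on their atoms. Rigidity theorems for graph products were obtained in \cite{BCC,DV,HI}. As far as we know, they concern isomorphisms, or require non-amenable algebras at the vertices, and they do not cover the embedding problem considered here.

Our proof uses Popa's intertwining theory, together with theorems of Ioana, Peterson, Popa and Vaes which we quote in Section \ref{sec:tools}. The idea of locating commuting subalgebras in a tensor product one factor at a time goes back to Ozawa and Popa \cite{OP04}. What we add is an obstruction for products of three tensor factors (Lemma \ref{lem:tensor}), and a weak form of the path which survives the passage to corners and to free factors (Definition \ref{def:conf}).

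\section{The setting}
Apart from basic constructions, all von Neumann algebras are equipped with a faithful normal tracial state $\tau$. They have separable predual, and embeddings preserve the trace. A corner $pMp$ carries the normalized trace, and its subalgebras are von Neumann subalgebras with unit $p$. We write $E_N$ for the trace preserving conditional expectation onto $N$, and $\otimes$ and $*$ for the tensor product and the free product of tracial von Neumann algebras. An algebra is \emph{purely atomic} if it has no non-zero diffuse direct summand.

Let $I$ be a finite set and $\ee=(\ee_{ij})_{i,j\in I}$ a symmetric matrix with entries in $\{0,1\}$ and zero diagonal. A tuple $\ii=(i(1),\dots,i(n))$ is \emph{reduced} if between any two occurrences of an index $i$ there is an index $j\neq i$ with $\ee_{ij}=0$. Subalgebras $\cA_i$ ($i\in I$) are \emph{$\ee$-independent} if
\begin{itemize}
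\item
$\cA_i$ and $\cA_j$ commute whenever $\ee_{ij}=1$, and
\item
$\tau(a_1\cdots a_n)=0$ whenever $\ii$ is reduced, $a_k\in\cA_{i(k)}$ and $\tau(a_k)=0$ for all $k$.
\end{itemize}
Variables are $\ee$-independent if the algebras they generate are. By \cite[Theorem 5.2]{SW} we then have, for every $\ii$ and all $a_k\in\cA_{i(k)}$,
\begin{equation}\label{eq:mc}
\tau(a_1\cdots a_n)=\sum_{\pi\in NC^\ee[\ii]}\kappa_\pi(a_1,\dots,a_n).
\end{equation}
Here $\kappa_\pi$ is the product of the free cumulants over the blocks of $\pi$. The set $NC^\ee[\ii]$ consists of the partitions on whose blocks $\ii$ is constant, and in which blocks with indices $i$ and $j$ cross only if $\ee_{ij}=1$.

For $S\subset I$ let $\cA_S$ be the algebra generated by the $\cA_i$ with $i\in S$. We need two standard facts on freeness with amalgamation.
\begin{itemize}
\item[(F1)]
Let the $\cA_i$ be $\ee$-independent, fix $i$, and put $S=\{j\mid \ee_{ij}=1\}$. Then $\cA_i\vee\cA_S=\cA_i\otimes\cA_S$, and this algebra is free from $\cA_{I\setminus\{i\}}$ over $\cA_S$; see \cite{CF}.
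\item[(F2)]
If $X$ is free from $N$ over $B$ and $B\subset D\subset N$, then $X\vee D$ is free from $N$ over $D$.
\end{itemize}

\section{The definition of iterated products}

\begin{definition}
1) A \emph{building block} is an amenable tracial von Neumann algebra, or the group von Neumann algebra $L(G)$ of a hyperbolic group $G$.

2) An \emph{iterated product} is an algebra obtained from building blocks by finitely many applications of $\otimes$ and $*$.

3) Let $\mu_i$ ($i\in I$) be compactly supported probability measures on the real line. We say that $\ee$ is \emph{realizable} with these distributions if some iterated product contains $\ee$-independent selfadjoint elements $x_i$ with distributions $\mu_i$.
\end{definition}

Nothing is assumed about the position of the $x_i$ relative to the building blocks.

\begin{notation}
By \emph{the path} we mean the matrix on $\{1,2,3,4\}$ with
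$$\ee_{12}=\ee_{23}=\ee_{34}=1,\qquad \ee_{13}=\ee_{14}=\ee_{24}=0.$$
A matrix \emph{contains the path} if its restriction to four distinct indices, suitably ordered, is the path.
\end{notation}

The pentagon contains the path, on the indices $1,3,5,2$. By a classical theorem on cographs, see \cite{CLS}, the matrices which do not contain the path are exactly those which arise by repeated splitting into two free or two independent groups. For such a matrix, the algebra generated by $\ee$-independent $\cA_i$ is obtained from the $\cA_i$ themselves by tensor and free products. Hence it is realizable with arbitrary distributions.

\section{$\ee$-independence and the group of the path}

Let $\Gamma_\ee$ be the right angled Artin group with generators $g_i$ ($i\in I$) and relations $g_ig_j=g_jg_i$ for $\ee_{ij}=1$. The $g_i$ are $\ee$-independent Haar unitaries in $L(\Gamma_\ee)$, by \cite[Proposition 4.2]{SW}. For the path we write
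\begin{equation}\label{eq:Gamma}
\Gamma=\la a,b,c,d\mid [a,b]=[b,c]=[c,d]=1\ra=\Gamma_1*_{\Gamma_0}\Gamma_2,
\end{equation}
where $\Gamma_1=\la b\ra\times\la a,c\ra$, $\Gamma_2=\la c\ra\times\la b,d\ra$ and $\Gamma_0=\la b,c\ra$. The subgroups $\la a,c\ra$ and $\la b,d\ra$ are free of rank two.

The next proposition reduces our problem to this one group.

\begin{proposition}\label{prop:group}
Let $\cA_1,\dots,\cA_4\subset M$ be $\ee$-independent for the path. Assume that $\cA_1\neq\CC\neq\cA_4$ and that neither $\cA_2$ nor $\cA_3$ is purely atomic. Then $L(\Gamma)$ embeds into $pMp$ for some non-zero projection $p\in M$.
\end{proposition}

\begin{proof}
Let $q_3\neq0$ be a central projection of $\cA_3$ such that $\cA_3q_3$ is diffuse, and let $u$ be a Haar unitary of $\cA_3q_3$. Choose $0\neq x=x^*\in\cA_1$ with $\tau(x)=0$, and put $y=q_3xq_3$. By freeness, $\tau(y)=0$ and $\tau(y^2)=\tau(q_3)^2\tau(x^2)>0$. So $y$ is not a multiple of $q_3$. By Dykema's description of corners of free products \cite[Theorem 1.2]{Dyk}, $y$ is free from $\cA_3q_3$ in $q_3Mq_3$.

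The elements $u^jyu^{-j}$ ($0\leq j<n$) are therefore free in this corner. If $m<1$ is the largest mass of an atom of $y$, then every atom of their sum has mass at most $1-n(1-m)$, by \cite[Theorem 7.4]{BV}. For large $n$ there are no atoms, and so the algebra generated by these $n$ elements contains a Haar unitary $a$. Put $c=u^n$.

A reduced word in $a$ and $c$ which involves $a$ is a limit of linear combinations of alternating words in centered elements of $W^*(y)$ and non-trivial powers of $u$, each with at least one letter of the first kind. Indeed, $u^{-j}c^ku^{j'}$ is a non-trivial power of $u$ for $k\ne0$ and $0\leq j,j'<n$. Hence $E_{\cA_3}$ vanishes on every such word.

In the same way we find a projection $q_2\in\cA_2$ and Haar unitaries $b\in\cA_2q_2$ and $d\in q_2(\cA_2\vee\cA_4)q_2$ such that $E_{\cA_2}$ vanishes on every reduced word in $b$ and $d$ which involves $d$.

Put $p=q_2q_3\neq0$. The unitaries $aq_2,bq_3,cq_2,dq_3$ of $pMp$ satisfy the relations in \eqref{eq:Gamma} and so define a representation $\pi$ of $\Gamma$. Let $D=\cA_2\otimes\cA_3$. By construction, $\tau(\pi(g))=0$ for $1\neq g\in\Gamma_0$, and $E_D(\pi(g))=0$ for $g\in(\Gamma_1\cup\Gamma_2)\setminus\Gamma_0$. By (F1) and (F2), the algebras $\cA_{\{1,2,3\}}$ and $\cA_{\{2,3,4\}}$ are free over $D$. Thus $\tau(\pi(g))=0$ for all $g\neq 1$, and $\pi$ extends to $L(\Gamma)$.
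\end{proof}

Nilpotent quotients of $\Gamma_\ee$ show, on the other hand, that moments of bounded length cannot give any obstruction. The argument is the partially commutative version of the Magnus expansion; see \cite{DK}.

\begin{proposition}\label{prop:finite}
Let $\ee$, the $\mu_i$ and $n\geq1$ be arbitrary. There is an amenable algebra with selfadjoint elements $x_i$ of distribution $\mu_i$ such that the algebras $\cA_i=W^*(x_i)$ commute whenever $\ee_{ij}=1$, and satisfy \eqref{eq:mc} for all products of at most $n$ factors.
\end{proposition}

\begin{proof}
Take the ring generated over $\ZZ$ by $X_i$ ($i\in I$), with $X_iX_j=X_jX_i$ for $\ee_{ij}=1$, modulo all monomials of degree greater than $n$. The elements $g_i=1+X_i$ have infinite order and generate a nilpotent group $G$. So $L(G)$ is amenable, and we can choose $x_i\in L(\la g_i\ra)$ with distribution $\mu_i$.

Let $\ii$ be reduced of length $1\le l\leq n$, and let $k_1,\dots,k_l\neq0$. The commutation relations never bring two equal letters of $X_{i(1)}\cdots X_{i(l)}$ next to each other. Hence the coefficient of this monomial in $g_{i(1)}^{k_1}\cdots g_{i(l)}^{k_l}$ is $k_1\cdots k_l$, and this group element is not $1$. The vanishing condition for $\ee$-independence therefore holds up to length $n$. Centering expresses every moment of length at most $n$ through these conditions and the individual distributions. These moments thus agree with those of $\ee$-independent algebras.
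\end{proof}

\section{Known facts on subalgebras of products}\label{sec:tools}

Let $P\subset pMp$ and $N\subset M$ be subalgebras, and let $\la M,e_N\ra$ be the basic construction with its canonical trace $\Tr$. By Popa's theorem \cite[Section 2]{Po}, the following are equivalent.
\begin{itemize}
\item
There are $n$, a projection $q\in\Mat_n(N)$, a normal unital $*$-homomorphism $\theta:P\to q\Mat_n(N)q$ and a non-zero partial isometry $v\in p\Mat_{1,n}(M)q$ with $xv=v\theta(x)$ for all $x\in P$.
\item
There is a non-zero projection $T\in P'\cap p\la M,e_N\ra p$ with $\Tr(T)<\infty$.
\end{itemize}
One then writes $P\prec N$. In the first condition, $vv^*$ commutes with $P$ and $v^*v$ commutes with $\theta(P)$. One writes $P\prec^sN$ if $Pz\prec N$ for every non-zero projection $z\in P'\cap pMp$.

The algebra $P$ is \emph{amenable relative to $N$} if the trace of $pMp$ extends to a $P$-central state on $p\la M,e_N\ra p$. This property passes to subalgebras of $P$, and to $Pz$ for projections $z\in P'\cap pMp$. It holds if and only if the $P$-$M$-bimodule $pL^2(M)$ is weakly contained in $pL^2(M)\otimes_NL^2(M)$; see \cite[Theorem 2.1]{OP10} and \cite[Section 2]{PV1}. Recall that weak containment is preserved by relative tensor products.

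We will use the following five results.
\begin{itemize}
\item[(R1)]
If $P\prec N$, then $Pz\prec^sN$ for some non-zero central projection $z$ of $P'\cap pMp$; see \cite[Lemma 2.4]{DHI}.
\item[(R2)]
Let $M=M_1\otimes\cdots\otimes M_k$, and write $M^{(j)}$ for the product of all factors except $M_j$. If $P\prec^sM^{(j)}$ for all $j$ in a set $J$, then $P\prec^s\bigotimes_{j\notin J}M_j$. The same holds for relative amenability in place of $\prec^s$. See \cite[Lemma 2.8]{DHI} and \cite[Proposition 2.7]{PV1}.
\item[(R3)]
Let $M=N\otimes L$, where $L$ is a building block, and let $B\subset pMp$ be commutative. Then $B\prec N$, or $B'\cap pMp$ is amenable relative to $N$. For amenable $L$ the second alternative always holds. For hyperbolic groups this is contained in \cite[Theorem 1.4]{PV2}.
\item[(R4)]
Let $M=M_1*_NM_2$, and let $B\subset pMp$ be commutative. Then $B\prec N$, or $B'\cap pMp\prec M_i$ for some $i\in\{1,2\}$, or $B'\cap pMp$ is amenable relative to $N$. This is contained in \cite[Theorem A]{Va}, which improves on \cite{Io}.
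\item[(R5)]
Let $M=M_1*_NM_2$, and let $P\subset pM_1p$ with $p\in M_1$. If $P\not\prec N$ inside $M_1$, then $P'\cap pMp\subset M_1$; see \cite[Theorem 1.1]{IPP}.
\end{itemize}
The theorems quoted for (R3) and (R4) are stated for the algebra generated by the normalizer of $B$, which contains $B'\cap pMp$.

Finally, call a vector $\xi$ in a $P$-$N$-bimodule \emph{coarse} if $x\otimes y^\op\mapsto\la x\xi y,\xi\ra$ extends to a normal functional on $P\otimes N^\op$. The coarse vectors form the largest closed subbimodule which embeds into a multiple of $L^2(P)\otimes L^2(N)$. Bounded bimodule maps send coarse vectors to coarse vectors.

\section{Realization of $\ee$-independence in iterated products}

Here is the main result.

\begin{theorem}\label{thm:main}
Let $\cA_1,\dots,\cA_4\subset M$ be $\ee$-independent for the path. Assume that $\cA_1\neq\CC\neq\cA_4$ and that neither $\cA_2$ nor $\cA_3$ is purely atomic. Then $M$ does not embed into any iterated product.
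\end{theorem}

Before turning to the proof, we show that none of the four assumptions can be dropped. Let $\mu_1,\dots,\mu_4$ be given, and put $\cA_i=L^\infty(\mu_i)$. If $\mu_1$ or $\mu_4$ is a point mass, then only three variables matter, and every mixture of three variables arises by splitting.

Suppose next that $\mu_2$ is purely atomic; the case of $\mu_3$ is symmetric. Let $s$ be a semicircular element, and consider the iterated product
\begin{equation}\label{eq:model}
N*W^*(s),\qquad\text{where}\quad N=(\cA_2*\cA_4)\otimes\cA_3 .
\end{equation}
Let $p_k$ be the minimal projections of $\cA_2$. Since $p_ksp_k$ is semicircular in the corner given by $p_k$, some function $y_k$ of it has distribution $\mu_1$ in that corner. Then $x_1=\sum_ky_k$ has distribution $\mu_1$, commutes with $\cA_2$ and is classically independent from it. It lies in $W^*(s)\vee\cA_2$, which is free from $N$ over $\cA_2$ by (F2). Comparing with (F1), we see that $W^*(x_1),\cA_2,\cA_3,\cA_4$ are $\ee$-independent for the path.

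\begin{corollary}\label{cor:main}
1) If no $\mu_i$ is purely atomic, then $\ee$ is realizable with the $\mu_i$ if and only if it does not contain the path. In particular, the pentagon is not realizable with such distributions.

2) The path is realizable with $\mu_1,\dots,\mu_4$ if and only if one of $\mu_1,\mu_4$ is a point mass or one of $\mu_2,\mu_3$ is purely atomic.

3) Replace each of the two middle indices of the path by two mutually free copies, keeping their relations to the other indices. The resulting mixture of six variables is not realizable if none of the six distributions is a point mass.

4) $L(\Gamma)$ embeds into $L(\Gamma_\ee)$ if and only if $\ee$ contains the path.
\end{corollary}

\begin{proof}
Parts 1) and 2) follow from Theorem \ref{thm:main}, the remarks on splitting, and the model \eqref{eq:model}.

3) Merge each of the two free pairs into one algebra. The four resulting algebras are $\ee$-independent for the path, as one sees by expanding centered elements of the merged algebras into alternating words. Each merged algebra contains two non-trivial free projections. These generate an algebra which is not purely atomic \cite[Theorem 1.1]{Dyk}, so Theorem \ref{thm:main} applies.

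4) If $\ee$ contains the path, then $\Gamma$ is a subgroup of $\Gamma_\ee$. Otherwise $L(\Gamma_\ee)$ is an iterated product.
\end{proof}

\section{Proof of the main theorem}

We will remove the free products from an iterated product one at a time. This forces us to cut by projections which need not commute with all of $\Gamma$, so we cannot keep the whole group. The following definition records the part of it that we can keep.

\begin{definition}\label{def:conf}
A \emph{configuration} in $M$ is a tuple $(p,a,c,B,f)$ as follows, where commutants are taken in $pMp$:
\begin{itemize}
\item
$p\in M$ is a non-zero projection, and $a,c$ are free Haar unitaries in $pMp$;
\item
$B\subset pMp$ is a commutative subalgebra commuting with $a$ and $c$;
\item
$f$ is a non-zero central projection of $C'$, where $C=W^*(c)$.
\end{itemize}
With the notation
$$Q=B\vee W^*(a,c),\qquad c_n=a^nca^{-n},\qquad P=W^*(c_n\mid n\geq1),$$
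we require in addition:
\begin{itemize}
\item[$(*)$]
whenever $z\in Q'$ is a projection, $f_0\leq f$ is a central projection of $C'$, and $e=zf_0\neq0$, there is a non-zero $w\in eC'e$ which is a coarse vector of the $P$-$B'$-bimodule $L^2(pMp)$.
\end{itemize}
The configuration is \emph{full} if $zf\neq0$ for every non-zero projection $z\in Q'$.
\end{definition}

The $c_n$ ($n\in\ZZ$) are free Haar unitaries, so $P$ and $W^*(a,c)$ are factors. Note also that $Q\subset B'$, and that $f\in B'$ because $B\subset C'$.

For $z$ and $f_0$ as in $(*)$, the tuple $(z,az,cz,Bz,zf_0)$ is again a configuration; we call it a \emph{cut} of the given one. Indeed, the new commutants are $zQ'z$, $zB'z$ and $zC'z$, and each central projection of $zC'z$ below $zf_0$ has the form $zf_1$ with $f_1\leq f_0$ central in $C'$. So $(*)$ is inherited.

Every configuration has a full cut: take $f_0=f$, and let $z$ be the supremum of the projections $ufu^*$ over all unitaries $u\in Q$. A projection of $Q'$ which is orthogonal to $f$ is then orthogonal to $z$.

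We will use three times the following form of Poincar\'e recurrence. If $e\neq0$ is a projection and $u$ is a unitary in $pMp$, then
\begin{equation}\label{eq:rec}
eu^ke\neq0\qquad\text{for some $k\geq1$}.
\end{equation}
Otherwise the projections $u^keu^{-k}$, which all have the same trace, would be mutually orthogonal.

\begin{lemma}\label{lem:start}
If $L(\Gamma)$ embeds into a corner $pMp$, then $M$ contains a configuration.
\end{lemma}

\begin{proof}
Take the generators $a,c$ of $\Gamma$, and put $B=W^*(b)$ and $f=p$. Only $(*)$ needs a proof. We write $\tau$ for the normalized trace of $pMp$.

Let $k\geq1$ and $1\neq h\in\la c_n\mid n\geq1\ra$. Then $h\in\Gamma_1\setminus\Gamma_0$, and $d^kb^md^{-k}\in\Gamma_2\setminus\Gamma_0$ for $m\neq0$. By the normal form in the amalgamated product \eqref{eq:Gamma}, these two elements do not commute. So the group elements $b^m(d^{-k}hd^k)b^{-m}$ are distinct, and they tend weakly to zero as $m\to\infty$. For $y\in B'$ this gives
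$$\tau(d^{-k}hd^ky)=\tau(b^md^{-k}hd^kb^{-m}y)\longrightarrow0 .$$
Hence $\tau(d^{-k}xd^ky)=\tau(x)\tau(y)$ for all $x\in P$ and $y\in B'$. Thus $d^k$ is coarse.

Now let $e=zf_0$ be as in $(*)$. By \eqref{eq:rec} there is $k\geq1$ with $w=ed^ke\neq0$, and $w\in eC'e$. Since $f_0$ commutes with $z$, $b$ and $d$, we have $e\in B'$ and $w=zd^ke$. Left multiplication by $z\in P'$ is a bimodule map. So $w$ is coarse.
\end{proof}

The next lemma is the actual obstruction. It is modelled on the following argument for a subgroup $\Gamma\subset G_0\times G_1\times G_2$ with $G_0$ amenable, $b\in G_0\times G_1$ and $c\in G_0\times G_2$. The normal subgroup $\Gamma\cap G_2$ commutes with $b$, which forces it to be trivial. But then $\Gamma\cap(G_0\times G_2)$ is an amenable normal subgroup containing $c$, which is impossible. For algebras we cannot project onto a tensor factor, and bimodules take over this role.

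\begin{lemma}\label{lem:tensor}
Let $M=N_0\otimes N_1\otimes N_2$. There is no configuration in $M$ such that
\begin{itemize}
\item[(i)] $B\prec^sN_0\otimes N_1$,
\item[(ii)] $Cf\prec^sN_0\otimes N_2$, and
\item[(iii)] $Q$ is amenable relative to $N_1\otimes N_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that there is one. Consider $pL^2(M)$ as a $P$-$N_2$-bimodule. Right multiplications by $N_0\otimes N_1$ are bimodule maps, so the coarse vectors form a $P$-$M$-subbimodule. It equals $rL^2(M)$ for a projection $r\in P'\cap pMp$.

\emph{Step 1: $r\wedge f\neq0$.} By $(*)$ there is a non-zero $w\in fMf$ which is coarse for $P$ and $B'$. Let $z\in B'$ be the support of $E_{B'}(w^*w)$. By (i) we have $Bz\prec N_0\otimes N_1$. So there are a $*$-homomorphism $\theta:B\to\Mat_l(N_0\otimes N_1)$ and a non-zero partial isometry $v=(v_1,\dots,v_l)$ with $xv=v\theta(x)$ for $x\in B$ and $vv^*\leq z$. As $vv^*\in B'$,
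$$\sum_i\|wv_i\|_2^2=\tau\bigl(E_{B'}(w^*w)\,vv^*\bigr)>0 .$$
The normal completely positive map $\phi(y)=\sum_iv_iyv_i^*$ sends $N_2$ into $B'$, because $N_2$ commutes with the entries of $\theta(B)$. For $x\in P$ and $y\in N_2$ we have
$$\sum_i\la x\,wv_i\,y,\;wv_i\ra=\la x\,w\,\phi(y),\;w\ra .$$
Since $w$ is coarse, the right hand side extends to a normal functional on $P\otimes N_2^\op$. So $(wv_i)_i$ is a coarse vector of the $P$-$N_2$-bimodule $(pL^2(M))^{\oplus l}$, and hence each $wv_i$ lies in $rL^2(M)$. These vectors also lie in $fL^2(M)$, and they are not all zero. Thus $r\wedge f\neq0$.

\emph{Step 2: an upper bound.} Put $N=N_0\otimes N_2$. By (iii), $Pr$ is amenable relative to $N_1\otimes N_2$. So the $P$-$M$-bimodule $rL^2(M)$ is weakly contained in
$$rL^2(M)\otimes_{N_1\otimes N_2}L^2(M)=rL^2(M)\otimes L^2(N_0).$$
On the right hand side, $P$ and $N_1\otimes N_2$ act on the first factor, and $N_0$ acts on the second. By the definition of $r$, this is contained, as a $P$-$N$-bimodule, in a multiple of $L^2(P)\otimes L^2(N)$. Tensoring over $N$ with $L^2(M)r$, we find that the $P$-$P$-bimodule
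$$K=rL^2(M)\otimes_NL^2(M)r=L^2(r\la M,e_N\ra r,\Tr)$$
is weakly contained in $L^2(P)\otimes L^2(P)$.

Let $u_1,\dots,u_m\in\la c_n\mid n\geq1\ra$ freely generate a free group, where $m\geq2$. By Fell's absorption principle, the operator $\xi\mapsto\sum_iu_i\xi u_i^*$ on $L^2(P)\otimes L^2(P)$ has the same norm as $\sum_iu_i$. This norm is $2\sqrt{m-1}$ by \cite{AO}. Therefore
\begin{equation}\label{eq:upper}
\Bigl\|\sum_{i=1}^mu_i\xi u_i^*\Bigr\|\leq2\sqrt m\,\|\xi\|\qquad\text{for all $\xi\in K$}.
\end{equation}

\emph{Step 3: a lower bound.} Apply \eqref{eq:rec} to $r\wedge f$ and $a$. This gives $n\geq1$ such that $rf_n\neq0$, where $f_n=a^nfa^{-n}$. The projection $f_n$ is central in $\{c_n\}'\cap pMp$, and $r$ belongs to this commutant. So $rf_n$ is a projection commuting with $c_n$. Conjugating (ii) by $a^n$, we get $W^*(c_n)rf_n\prec N$. Hence there is a non-zero projection $T\leq r$ of finite trace in
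$$\la M,e_N\ra=N_0\otimes \mathcal B(L^2(N_1))\otimes N_2$$
which commutes with $c_n$.

For a unitary $y\in N_1$, let $\rho(y)\in\mathcal B(L^2(N_1))$ be right multiplication by $y$, and put $T_y=\rho(y)T\rho(y)^*$. Since $\rho(y)$ commutes with $M$, the projection $T_y$ is below $r$ and commutes with $c_n$. It has the same trace as $T$. The supremum $t$ of all $T_y$ commutes with $\rho(N_1)$, and so it belongs to $N_0\otimes N_1\otimes N_2=M$.

By \eqref{eq:rec}, we have $tht\neq0$ for some $h=c_{n+1}^k$ with $k\geq1$. Hence there are unitaries $y,y'\in N_1$ with
$$\delta=\Tr(T_y\,h\,T_{y'}\,h^*)>0 .$$
The elements $u_i=c_n^ihc_n^{-i}$ ($i\geq1$) freely generate a free group. As $c_n$ commutes with $T_y$ and $T_{y'}$, we have $\Tr(T_yu_iT_{y'}u_i^*)=\delta$ for every $i$. Now \eqref{eq:upper}, with $\xi=T_{y'}$, gives
$$m\delta\leq2\sqrt m\,\Tr(T)\qquad\text{for all $m\geq2$},$$
which is a contradiction.
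\end{proof}

It remains to see how a configuration descends into one side of a free product. The first part of the following proof is a standard argument from \cite{IPP}.

\begin{lemma}\label{lem:descent}
Let $M=M_1*_NM_2$ contain a full configuration with $B\not\prec N$, $Cf\not\prec N$ and $Q\prec M_1$. Then $\Mat_n(M_1)$ contains a configuration for some $n$.
\end{lemma}

\begin{proof}
Take $\theta:Q\to q\Mat_n(M_1)q$ and $v$ as in the definition of $Q\prec M_1$. We write $\widetilde M,\widetilde M_i,\widetilde N$ for the algebras of $n\times n$ matrices, so that $\widetilde M=\widetilde M_1*_{\widetilde N}\widetilde M_2$. The support of $E_{\widetilde M_1}(v^*v)$ commutes with $\theta(Q)$ and dominates $v^*v$. We may thus assume that it equals $q$.

Suppose that $\theta(Q)\prec\widetilde N$ inside $\widetilde M_1$, with an intertwining partial isometry $v'$. Then $v'^*E_{\widetilde M_1}(v^*v)v'\neq0$, so $vv'\neq0$. The polar part of $vv'$ shows that $Q\prec N$, and hence that $B\prec N$. This is excluded. So (R5) applies to $\theta(Q)$ and gives $v^*v\in\widetilde M_1$, that is, $v^*v=q$.

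The projection $z=vv^*$ lies in $Q'$, and $zf\neq0$ by fullness. Cut the configuration by $z$ and $f$, and transport the result by the isomorphism $x\mapsto v^*xv$ from $zMz$ onto $q\widetilde Mq$. We obtain a configuration in $\widetilde M$, which we again denote by $(p,a,c,B,f)$. It satisfies
$$Q\subset\widetilde M_1,\qquad B\not\prec\widetilde N,\qquad Cf\not\prec\widetilde N .$$
We take commutants in $p\widetilde Mp$. By (R5) for $B$, we have $B'\subset\widetilde M_1$. In particular $f\in\widetilde M_1$ and $Q'\subset\widetilde M_1$. So $Cf\subset f\widetilde M_1f$, and (R5) for $Cf$ gives $C'f\subset\widetilde M_1$.

Thus $B'$, $Q'$ and $C'f$ do not change if we compute them in $p\widetilde M_1p$ instead. These are the only commutants which enter $(*)$, and $f$ is still central in the commutant of $C$. Hence $(p,a,c,B,f)$ is a configuration in $\widetilde M_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
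By Proposition \ref{prop:group} and Lemma \ref{lem:start}, it suffices to show that no iterated product contains a configuration. Assume the contrary, and choose such an iterated product $M$ whose construction uses as few free products as possible. Write $M=M_1\otimes\cdots\otimes M_k$, where each $M_j$ is a building block or a free product of two iterated products.

For a configuration in $M$ put
$$J_B=\{j\mid B\prec^sM^{(j)}\},\qquad J_C=\{j\mid Cf\prec^sM^{(j)}\}.$$
Both sets can only grow when we pass to a cut. So we can choose a full configuration for which $|J_B|+|J_C|$ is maximal among all configurations in $M$. We claim that then
\begin{equation}\label{eq:max}
B\not\prec M^{(j)}\quad\text{for $j\notin J_B$},\qquad
Cf\not\prec M^{(j)}\quad\text{for $j\notin J_C$}.
\end{equation}
Indeed, if $B\prec M^{(j)}$, then (R1) gives a non-zero central projection $z$ of $B'$ with $Bz\prec^sM^{(j)}$. We have $z\in Q'$ because $Q\subset B'$, and $zf\neq0$ by fullness. The cut by $z$ and $f$ has $j$ in its first set, so $j\in J_B$ by maximality. Similarly, if $Cf\prec M^{(j)}$, then (R1) gives a non-zero central projection $f_0\leq f$ of $C'$ with $Cf_0\prec^sM^{(j)}$. The cut by $p$ and $f_0$ shows that $j\in J_C$. This proves \eqref{eq:max}.

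Now let $j\notin J_B\cup J_C$. We show that $Q$ is amenable relative to $M^{(j)}$. If $M_j$ is a building block, this follows from (R3) and \eqref{eq:max}. Otherwise $M_j=L_1*L_2$, and
$$M=(M^{(j)}\otimes L_1)*_{M^{(j)}}(M^{(j)}\otimes L_2).$$
By (R4) and \eqref{eq:max}, the only other possibility is that $Q\prec M^{(j)}\otimes L_i$ for some $i$. In that case Lemma \ref{lem:descent} gives a configuration in $\Mat_n(\CC)\otimes M^{(j)}\otimes L_i$. This iterated product uses fewer free products than $M$, contrary to our choice.

Finally, put
$$N_2=\bigotimes_{j\in J_B}M_j,\qquad
N_1=\bigotimes_{j\in J_C\setminus J_B}M_j,\qquad
N_0=\bigotimes_{j\notin J_B\cup J_C}M_j,$$
where an empty product is $\CC$. By (R2), our configuration satisfies (i), (ii) and (iii) of Lemma \ref{lem:tensor}. This contradiction proves the theorem.
\end{proof}

\begin{remark}
It is essential that our free products have no amalgamation. By (F1), every mixture is obtained from tensor products and amalgamated free products. For four selfadjoint variables on the path, a single amalgamation over the commutative algebra $\cA_2$ suffices. We do not know whether the pentagon with atomless distributions can be realized if amalgamation over amenable subalgebras is allowed. Our proof also says nothing about non-tracial states, or about constructions with infinitely many products.
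\end{remark}

\end{document}
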